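# An Ω(V²) Lower Bound for the Shortest Augmenting Path Method on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Summary.** Call a maximal flow a *shortest path flow* if it can be obtained by augmenting along shortest paths, with arbitrary choices of paths and amounts. We show that computing any such flow, by whatever method, takes $\Omega(V^2)$ comparisons on some networks with $V$ vertices, $E=O(V)$ edges and real capacities. This holds for randomized algorithms and with the four arithmetic operations free of charge. Assuming the orthogonal vectors hypothesis, time $V^{2-o(1)}$ is needed even for polynomially bounded integral capacities. For real capacities and a fixed scanning order, we show that Karzanov's algorithm is optimal for its output on dense networks. Likewise, dynamic trees are optimal for the output of one phase of Dinic's algorithm when $E\le V^{2-\varepsilon}$. Nevertheless, a whole run of Dinic's algorithm is described by $O(VE)$ bits.

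## 1. Introduction

A long line of algorithms for the maximal flow problem rests on one rule: increase the flow only along shortest flow augmenting paths (*f.a.p.'s*). The rule is due to Edmonds and Karp [9] and to Dinic [7], who grouped the paths of equal length into phases. Faster or simpler ways to execute a phase were found by Karzanov [17], Cherkasky [5], Malhotra, Pramodh Kumar and Maheshwari [19], Galil [11], Galil and Naamad [13], Sleator and Tarjan [23], and Goldberg and Tarjan [14]. The total time came down to $O(VE\log(V^2/E))$. (We assume $V\le E\le V^2$, and inside asymptotic bounds a logarithm is at least 1.)

Zadeh [26] and Galil [12] constructed networks on which there are many phases, each touching many edges. Such examples bound only the algorithms that carry out every phase explicitly. Galil's forests already push flow along a whole path in one step, and one might hope for similar shortcuts across phases. One might also hope to choose the flow of each phase so that later phases become easy.

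We show that on sparse networks neither idea can lead below $VE$. The bound follows from the flow that is output, regardless of how it is found. Table 1 summarizes the results.

*Table 1. Worst case bounds for real capacities*

| Output | Questions needed | Questions sufficient | Known time |
|---|---|---|---|
| Some maximal flow | – | $V\log V$ | $VE$ [18, 21] |
| Some shortest path flow | $V^2$ | $\min(VE,\,V^2\log V)$ | $VE\log(V^2/E)$ [14] |
| The Karzanov flow | $VE$ | $V^3$ | $V^3$ [17] |
| The Dinic flow | $VE$ | $VE$ | $VE\log V$ [23] |
| One phase of the Dinic flow | $E\log(V^2/E)$ | $E\log V$ | $E\log V$ [23] |

In our model an algorithm asks yes/no questions about the capacities and forms its output by $+,-,\times,\div$. Only questions are counted. A comparison is one question, so the second column bounds the time on a unit cost machine that handles capacities by these operations and by comparisons. The third column allows arbitrary questions and is not a time bound.

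The main result is the second row (Theorem 1). It applies to all the algorithms listed above and to any future way of executing a phase. It needs only $E=O(V)$, and holds even if the flow in a single edge is wanted. The last three rows concern the particular flows obtained when edges are scanned in a fixed order (Theorems 2–4). The last two rows show that the logarithmic factor, unavoidable in one phase, does not accumulate in the number of questions.

The lower bounds in the table use capacities of high precision. For polynomially bounded integers we prove nearly the same bounds for whole runs under the orthogonal vectors hypothesis (Theorem 5). For such capacities some maximal flow can be found in almost linear time [3, 24]. We prove no lower bound for the maximal flow problem itself; see [6] for its status with real capacities.

The closest earlier results, besides [12, 26], are the following. The lexicographically first blocking flow is P-complete [4]. Itai and Shiloach [16] related the uppermost path algorithm for planar networks to sorting. Dynamic trees need logarithmic time per on-line operation [22], but this does not bound an algorithm that sees the whole network.

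Several ingredients are borrowed. Our clock develops the two long paths of [12, 26]. That freely chosen f.a.p.'s can imitate Euclid's algorithm was shown by Backman and Huynh [1], following the irrational example of Ford and Fulkerson [10]. Flow algorithms were made to carry out other computations in [8], and were viewed as piecewise linear maps in [15]. Repeated folding is a known source of many linear pieces [20], and counting regions is a standard lower bound method (see [2]).

Section 2 gives the definitions. Section 3 shows how to force any shortest path algorithm to execute a given sequence of instructions, and Sect. 4 derives the main result. Sections 5 and 6 treat a fixed scanning order, and Sect. 7 treats small integers. A glossary is given in the appendix.

## 2. Preliminaries

A *network* is a directed graph with a source $s$, a sink $t$ and positive capacities $c(e)$. It has no loops and no parallel or antiparallel edges. Given a flow $f$, an edge $e=(u,v)$ yields two *arcs*: $(u,v)$ with *residual capacity* $c(e)-f(e)$, and $(v,u)$ with residual capacity $f(e)$. An arc is *saturated* if its residual capacity is 0. Pushing flow *against* an arc means pushing it along the opposite arc. An f.a.p. is a simple path of unsaturated arcs from $s$ to $t$.

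A *run* starts from the zero flow and makes finitely many augmentations, each by a positive amount along an f.a.p. that is shortest at that time. It ends when there is no f.a.p. Its result is a *shortest path flow*. A flow in Dinic's layered network decomposes into shortest f.a.p.'s, so every algorithm that works by Dinic's phases outputs a shortest path flow.

*Phase* $\tau$, $1\le\tau<V$, consists of the augmentations along paths of length $\tau$. It may be empty. Let $\ell_\tau(v)$ be the distance from $s$ to $v$ by unsaturated arcs at the start of phase $\tau$, or $V$ if $v$ is unreachable. The following is standard [7, 9].

**Fact 1.** $\ell_\tau(v)$ does not decrease with $\tau$. If $(u,v)$ is unsaturated at some moment of phase $\tau$, including its end, then $\ell_\tau(v)\le\ell_\tau(u)+1$. Equality holds if flow is pushed along $(u,v)$ in this phase.

Suppose the arcs leaving each vertex are given in a fixed order. The *Dinic flow* results from always taking the lexicographically first shortest f.a.p. and augmenting as much as possible. The algorithms of [7, 9, 13, 23] compute it when they scan arcs in this order.

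The *Karzanov flow* results from executing each phase by Karzanov's algorithm, as described in [11, Sect. 2], on the layered network formed by the arcs of all shortest f.a.p.'s. We need only the following features of that algorithm.

**Fact 2.** The source saturates its arcs. An open vertex with excess pushes as much as possible along its open arcs, in order. It closes an arc when the arc becomes saturated or is found to lead to a closed vertex. It becomes closed when all its arcs are closed. Excess is sent back only from a closed vertex, and only when no later layer has excess. This is done by cancelling the most recent increments into the vertex.

A *program* for a fixed graph is a finite binary tree. Each internal node asks an arbitrary yes/no question about the capacities. Each leaf gives the output as rational functions of the capacities. An algorithm that uses $+,-,\times,\div$ and at most $q$ comparisons unfolds into a program of depth $q$. Conversely, if one of $N$ fixed linear maps always gives a correct output, there is a program of depth $\lceil\log_2N\rceil$.

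A *randomized program* of depth $q$ is a probability distribution on countably many programs of depth at most $q$. It must be correct on every input with probability at least $1/2$. Deterministic programs are a special case.

**Lemma 2.1.** *Let the capacities be affine functions of a real vector $\xi$. Let $O_1,\dots,O_N$ be nonempty open sets and $\Lambda_1,\dots,\Lambda_N$ distinct affine maps, such that for $\xi\in O_w$ the only correct output is $\Lambda_w(\xi)$. Then every randomized program has depth at least $\log_2N-1$.*

*Proof.* As a function of $\xi$, the output of a leaf either is identical to $\Lambda_w$ or agrees with it only on a set of measure zero. There are countably many leaves altogether, so we can choose $\xi_w\in O_w$ outside all these null sets. A leaf that is correct on $\xi_w$ is then identical to $\Lambda_w$. Hence each program of depth $q$ in the distribution is correct on at most $2^q$ of the $N$ points. Averaging gives $2^q/N\ge1/2$. □

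## 3. The Clock

A *core* is a directed graph whose underlying undirected graph is simple and bipartite. Each edge is either *bounded*, with a given nonnegative capacity, or *unbounded*. All edges start with zero flow. We do not require conservation of flow in the core.

An *instruction* $I$ consists of an ordered list $A$ of *entrances* and a set $B$ of *exits*, each contained in one color class. Let $h\ge1$ be the undirected distance from $A$ to $B$. A *route* is a path of $h$ arcs from $A$ to $B$. We require that every route use a bounded edge. To *execute* $I$ is to augment along routes until each route has a saturated arc.

**Fact 3.** An execution pushes a total of at most $C$, the sum of the bounded capacities.

*Proof.* The $i$-th arc of a route ends at distance $i$ from $A$. So all routes that use an edge use it in the same direction, and a bounded edge passes at most its capacity. □

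Given instructions $I_1,\dots,I_T$, possibly with repetitions, we add a *clock* to the core. Let $\bar h$ be the largest of their distances $h$, and put $L=\bar h+1$ and $R=2L+\bar h+2$. Fix any $K>C$.

1. For each distinct instruction $I$ add two *ports* $p_I$ and $q_I$. Add a *wire*, a new path of $L$ edges, from $p_I$ to each entrance and from each exit to $q_I$. The wires at $p_I$ are ordered like the entrances. Add also a *bypass*, a new path of $2L+h+1$ edges from $p_I$ to $q_I$.
2. Add a *source path* $s=s_0\to s_1\to\dots\to s_{RT}$ and a *sink path* $t_{RT}\to\dots\to t_1\to t_0=t$.
3. For $j=1,\dots,T$ add the two *gates* of step $j$, namely $(s_{Rj},p_{I_j})$ and $(q_{I_j},t_{Rj})$, each of capacity $K$.

All other new edges, and the unbounded edges of the core, get capacity $TK+1$. A run pushes at most $TK$ in total, so it never fills them. Edges of capacity 0 are never used and can be deleted.

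If $\bar h=O(1)$, the clock has $O(T+\sum(|A|+|B|))$ vertices and edges, where the sum is over *distinct* instructions. Thus repeating an instruction costs only $O(1)$ vertices, however many edges it acts on.

**Lemma 3.1.** *Every run on this network consists of $T$ consecutive steps. In step $j$ all f.a.p.'s use the two gates of step $j$. They first go through wires and routes of $I_j$ until $I_j$ has been executed. They then go through its bypass until both gates are saturated.*

*Proof.* Suppose inductively that the gates before step $j$ are saturated, the later gates are empty, and the two gates of step $j$ carry the same amount, less than $K$. Write $I=I_j$. The bypass gives an f.a.p. of length
$$2Rj+2+(2L+h+1)<2Rj+2+R.$$

Let $P$ be a shortest f.a.p. It first leaves the source path by a gate of some step $\alpha\ge j$, and last enters the sink path by a gate of some step $\beta\ge j$. Its length is at least $R(\alpha+\beta)+2$. Hence $\alpha=\beta=j$, and the part $Q$ of $P$ from $p_I$ to $q_I$ has at most $2L+h+1$ arcs.

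$Q$ could return to the source path only against a gate that carries flow, and so only at a vertex already on $P$. Symmetrically, it could leave the sink path only at a vertex on the final part of $P$. Since $P$ is simple, $Q$ avoids both paths.

If $Q$ is not the bypass, it starts with a wire of $p_I$ and ends with a wire of $q_I$. At most $h+1\le L$ arcs remain. Leaving the core and returning takes at least $2L$ arcs, so these arcs form a path in the core from $A$ to $B$. By parity its length is $h$, so it is a route.

A route without a saturated arc gives a shorter f.a.p. than the bypass. So routes are used as long as possible, and by Fact 3 the gates are still unsaturated when the execution ends. After that the bypass is the only choice, and it leaves the core unchanged. Both gates always receive the same amount, which completes the induction. □

A maximal flow in this network is trivial to find: in every step send $K$ through the bypass.

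## 4. Arbitrary Choice of Paths

We let the clock perform $n$ steps of Euclid's algorithm on each of $n$ pairs of numbers.

The core consists of $n$ disjoint copies of a directed path $v_0\to v_1\to v_2\to v_3\to v_4$. In copy $i$ the four capacities are $1,x_i,1,y_i$, where $0<x_i<y_i<1$. We take $K=4n$.

The instruction $[a,b]$ has the copies of $v_a$ as entrances and the copies of $v_b$ as exits. Each copy has just one route. So every execution has the same effect: in each copy it pushes the smallest residual capacity on the route.

The *state* of a copy is the quadruple consisting of the flow in the first edge, the residual capacity of the second, the flow in the third, and the residual capacity of the fourth. Initially it is $(0,x_i,0,y_i)$. Let EUCLID be the sequence of six instructions in Table 2, and let
$$F(x,y)=(\min(x,y),\,|x-y|).$$

*Table 2. EUCLID, started in state $(0,x,0,y)$. Here $(\delta,\Delta)=F(x,y)$*

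| Instruction | Amount pushed | New state |
|---|---|---|
| $[0,4]$ | $\delta$ | $(\delta,\ x-\delta,\ \delta,\ y-\delta)$ |
| $[3,2]$ | $\delta$ | $(\delta,\ x-\delta,\ 0,\ y-\delta)$ |
| $[1,3]$ | $x-\delta$ | $(\delta,\ 0,\ x-\delta,\ y-\delta)$ |
| $[2,4]$ | $y-\delta$ | $(\delta,\ 0,\ \Delta,\ 0)$ |
| $[2,0]$ | $\delta$ | $(0,\ \delta,\ \Delta,\ 0)$ |
| $[4,2]$ | $\Delta$ | $(0,\ \delta,\ 0,\ \Delta)$ |

**Lemma 4.1.** *After $r$ calls to EUCLID, copy $i$ is in state $(0,x,0,y)$ with $(x,y)=F^r(x_i,y_i)$.*

*Proof.* Assume inductively also that $0\le x\le x_i$ and $0\le y\le y_i$. Then $\delta\le x_i$ and $\Delta\le\max(x,y)\le y_i$, so these inequalities are preserved. In the first four rows of Table 2 the flows in the edges of capacity 1 stay below 1, so these edges do not limit the amounts. In the fifth row the second edge carries $x_i\ge\delta$, so $\delta$ is pushed back. In the sixth row the fourth edge carries $y_i\ge\Delta$, so $\Delta$ is pushed back. □

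**Theorem 1.** *For every $n\ge2$ there is a graph with $O(n)$ vertices and edges, and an edge $e^*$ in it, with the following property. Every randomized program that, given real capacities, outputs $f(e^*)$ for some shortest path flow $f$ has depth at least $n(n-1)-1$.*

*Proof.* Build the clock for $n$ calls to EUCLID followed by the instruction $[3,4]$. There are seven distinct instructions and $6n+1$ steps, so the size is $O(n)$. Let $e^*$ be an edge of the bypass of $[3,4]$, which is used only in the last step. Let $\lambda$ be the second coordinate of $F^n$. By Lemmas 3.1 and 4.1, every shortest path flow satisfies
$$f(e^*)=K-\sum_{i=1}^n\lambda(x_i,y_i).\tag{1}$$

Let $U$ be the open positive quadrant. The invertible linear maps
$$G_0(a,b)=(a,a+b),\qquad G_1(a,b)=(a+b,a)$$
send $U$ onto its parts $x<y$ and $x>y$ respectively. On $U$ both $FG_0$ and $FG_1$ are the identity. For $w\in\{0,1\}^n$ put $U_w=G_{w_1}\cdots G_{w_n}(U)$. These are pairwise disjoint open cones, and $F^n$ maps each of them linearly onto $U$.

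So on $U_w$ the function $\lambda$ is a linear form $\lambda_w$, which is positive on $U_w$ and vanishes on one of its boundary rays. A nonzero linear form vanishes on at most one ray of the closed quadrant. If $\lambda_w=\lambda_{w'}$, the two cones therefore share a boundary ray and lie on the same side of it. They then intersect, so $w=w'$.

Choose for each copy a word $w$ with $w_1=0$, and let $(x_i,y_i)$ range over the points of $U_w$ with $y_i<1$. This gives $2^{n(n-1)}$ nonempty open sets. The copies use different variables, so (1) is a different affine function on each set. Lemma 2.1 completes the proof. □

The bound also covers nearly shortest paths. If every edge is subdivided into $g+1$ edges, an f.a.p. that is at most $g$ longer than a shortest one is itself shortest. So with an additive error $g$ allowed, $\Omega((V/(g+1))^2)$ questions are still needed when $V/(g+1)$ is large.

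For an arbitrary choice of paths, more edges cannot raise the bound by much.

**Lemma 4.2.** *Every graph has a program of depth $O(V\log V)$ for some maximal flow, and a program of depth $O(V^2\log V)$ for some shortest path flow.*

*Proof.* Give the $j$-th edge cost $2^j$, and add an edge $(t,s)$ of infinite capacity and cost $-2^{E+1}$. A circulation of minimal cost gives a maximal flow. Take an optimal basis of this linear program, which is a spanning forest. No cycle has signed cost zero. So the forest determines which of the other edges are full and which are empty, and conservation determines the rest. The flow is thus one of $2^{O(V\log V)}$ linear functions of the capacities.

For the second claim, apply this in each nonempty phase $\tau$ to the arcs $(u,v)$ with $\ell_\tau(v)=\ell_\tau(u)+1$, taken with their residual capacities. A maximal flow on these arcs completes the phase. The numbers $\ell_\tau(v)$ and the forest take $O(V\log V)$ bits per phase. □

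## 5. Scanning in a Fixed Order

With a fixed order, one phase can do the work of many instructions. This lets us use dense cores.

The core has *stars* $u_1,\dots,u_d$ and an ordered set of *jugs*. There is a bounded edge from each star to each jug, and the arcs at a star are ordered like the jugs. The flow in $(u_i,J)$ is the *content* of jug $J$ at star $i$.

For a set of jugs, FILL is the instruction from the stars to these jugs, and EMPTY is the opposite instruction. Both have $h=1$, and they fill or empty the jugs at every star.

A *pour* $a\to b,b'$ moves the content of $a$ into $b$, with the overflow going into $b'$. It does so separately at every star. The jugs $b,b'$ are its *targets*, and $b'$ may be absent. A pour is *legal* if at every star the targets have enough room. A *batch* is a list of pours in which all jugs are distinct and the targets, read from left to right, are in increasing order.

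Fix $\kappa$ larger than the total capacity of the edges from stars to jugs. For each distinct batch, and for its $j$-th pour, out of jug $a_j$, we add to the core new vertices $x_j,y_j,z_j$ and the following:

1. a path of two unbounded edges from $x_j$ to $a_j$, which comes first in the order at $x_j$;
2. a path of two unbounded edges from each target of the pour to $y_j$;
3. a *padding*, a path of six unbounded edges from $x_j$ to $y_j$;
4. a *valve*, the edge $(y_j,z_j)$, of capacity $\kappa$.

The core stays bipartite. The routine POUR consists of two instructions. The first has entrances $x_1,x_2,\dots$ and exits $z_1,z_2,\dots$. The second goes from the $z_j$'s to the $y_j$'s and just empties the valves.

**Fact 4.** The first instruction has $h=7$. A route from $x_j$ either uses padding $j$ and valve $j$, or goes through $a_j$, a star, a target of some pour $k$ of the batch, and valve $k$.

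*Proof.* A path that uses a padding and a valve has at least seven arcs. Any other path needs two arcs to reach $a_j$, and three arcs from a target to an exit. Since $a_j$ is not a target, at least two arcs lie in between. Two jugs are at distance two only through a star. □

**Lemma 5.1.** *In Dinic's algorithm and in Karzanov's algorithm, POUR carries out all the pours of the batch, provided they are legal.*

*Proof.* Only the first instruction needs attention. We show by induction that it is executed in rounds. Round $j$ carries out pour $j$ and saturates valve $j$, and changes no other jug or valve.

*Dinic's algorithm.* At the start of round $j$, all routes from earlier entrances have a saturated arc, since their jugs are empty and their valves are full. While $a_j$ is nonempty at some star, the first available route goes from $x_j$ through $a_j$ to such a star. It continues to the first target that has room and whose valve is unsaturated. The earlier valves are saturated, and valve $j$ is not, by the choice of $\kappa$. By legality the route therefore goes to the first target of pour $j$ that has room. When $a_j$ is empty at all stars, the next route uses the padding and saturates valve $j$.

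*Karzanov's algorithm.* The port $p_I$ receives $K$ at once, and no unbounded edge beyond it becomes saturated. We add to the induction hypothesis that at the start of round $j$ the vertices $y_1,\dots,y_{j-1}$ and the earlier wires of $p_I$ are closed, the port has excess $X=K-(j-1)\kappa$, and no later layer has excess. Since $K>C$, we have $X>\kappa$.

The whole of $X$ goes to $x_j$. If $a_j$ is nonempty at some star, $X$ goes on to $a_j$, which saturates all its arcs and becomes closed. By Fact 2 its remaining excess waits until the later layers have none.

Meanwhile the stars distribute what they received. An amount sent to a target of an earlier pour $k$ cannot enter the closed vertex $y_k$. It is returned, and by Fact 2 only the new increments are cancelled. An amount sent to a target of pour $j$ reaches $t$, because neither valve $j$ nor the gate after $q_I$ becomes saturated. By legality no star pushes beyond the targets of pour $j$. So these targets are filled in order, as required.

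The rest of $X$ now returns to $x_j$ and passes through the padding. The vertex $y_j$ saturates its valve and becomes closed with excess $X-\kappa$. This is less than the increment it has just received from the padding, so only that increment is reduced. The excess returns to $p_I$, closing wire $j$, and the round is over. □

We now build a pipeline that applies $n$ folds to each of $n$ numbers at every star. It uses these jugs:

- $S_j,S'_j$ of capacity $2^{-j}$, and $P'_j,Q'_j$ of capacity 1, for $1\le j\le n$;
- $P_j,Q_j$ of capacity 1, for $1\le j\le n+1$;
- $X_k,Y_k,Z_k$ for $1\le k\le n$, whose capacities at star $i$ are $\xi_{ik}$, $1-\xi_{ik}$ and 1, where $0<\xi_{ik}<1$.

The jugs of the first two kinds are ordered by $j$, and for equal $j$ as $S,S',P',Q',P,Q$. The others follow. Each POUR in Fig. 1 is one batch, in which $j$ ranges over $1,\dots,n$.

```
FILL(all X_k and Y_k)
For r = 1, ..., 2n-1 do:
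    If r ≤ n then POUR(X_r → P_1;  Y_r → Q_1)
    (1) POUR(P_j  → S_j,  P'_j)
    (2) POUR(Q_j  → S'_j, P'_j)
    (3) POUR(S'_j → S_j,  Q'_j)
    (4) EMPTY(all S_j)
    (5) POUR(P'_j → P_{j+1};  Q'_j → Q_{j+1})
    If r ≥ n then [POUR(P_{n+1} → Z_{r-n+1});  EMPTY(Q_{n+1})]
```
*Fig. 1. The pipeline*

**Theorem 2.** *For $1\le d\le n$ there is a graph with ordered arcs, $O(n)$ vertices and $O(nd)$ edges, for which every randomized program for the Karzanov flow with real capacities has depth at least $n^2d-1$. The same holds for the Dinic flow.*

*Proof.* Figure 1 has $O(n)$ steps. It uses four distinct batches of size $O(n)$, $2n$ batches of constant size, and three other instructions. So the network has the stated size.

Fix a star and a position $j$, and put $\rho=2^{-j}$. Suppose that before line (1) the jugs $P_j,Q_j$ hold $p$ and $2\rho-p$, and the other four jugs of the position are empty. After line (2), $P'_j$ holds $|p-\rho|$, while $S_j$ and $S'_j$ together hold $2\rho-|p-\rho|\ge\rho$. Line (3) fills $S_j$ and puts $\rho-|p-\rho|$ into $Q'_j$. So position $j+1$ receives the pair
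$$(|p-\rho|,\ \rho-|p-\rho|),$$
whose sum is $2\cdot2^{-(j+1)}$, as needed there. An empty position passes on nothing. All pours are legal, because a position holds at most one unit and the last target of each pour has capacity 1.

Hence at the end $Z_k$ holds $\varphi(\xi_{ik})$ at star $i$, where
$$\varphi(\xi)=\Bigl|\cdots\bigl||\xi-\tfrac12|-\tfrac14\bigr|\cdots-2^{-n}\Bigr|.$$
This function maps each of the $2^n$ open dyadic intervals of length $2^{-n}$ in $(0,1)$ affinely onto $(0,2^{-n})$. Different intervals therefore have different affine maps. There are $nd$ independent variables, so Lemma 2.1 applies with $N=2^{n^2d}$. □

For $d=n$ the bound is $\Omega(V^3)$, which matches the running time of Karzanov's algorithm.

## 6. One Phase and All Phases

We first show that a single phase can reveal a permutation.

**Theorem 3.** *For $d\ge1$ and $k\ge2$ there is a layered graph with ordered arcs, $O(dk)$ vertices and $O(d^2k)$ edges, with the following property. Every randomized program for the flow after the first nonempty phase of Dinic's algorithm, with real capacities, has depth at least $d^2\log_2k!-1$.*

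*Proof.* Indices in brackets are taken modulo $d$. For each index $u$ take a vertex $a_0[u]$ and, for $1\le i\le k$, vertices $a_i[u]$, $b_i[u]$, $m_i^1[u]$, $m_i^2[u]$, $m_i^3[u]$. Add *large* edges, of capacity $2kd^2+1$, from $m_i^1[u]$ and $m_i^3[u]$ to $a_i[u]$, and from $m_i^2[u]$ to $b_i[u]$.

For $0\le r,u<d$, *copy* $(r,u)$ has its own variables $\alpha_1,\dots,\alpha_k$. For each $i$ it has the following edges, whose tails have index $u+(i-1)r$ and whose heads have index $u+ir$:

- from $a_{i-1}$ to $m_i^1,m_i^2,m_i^3$, in this order, with capacities $\alpha_i$, $1$ and $2k-i-\alpha_i$;
- for $i\ge2$, from $b_{i-1}$ to $m_i^2$, with capacity $i-1$.

The two indices determine $r$ and $u$, so there are no parallel edges. Copies with the same $r$ are vertex-disjoint. At each vertex, edges with smaller $r$ come first.

For $0\le r<d$ and $1\le j\le2k$ add vertices $x_{rj}$ and $z_{rj}$. There is a large edge from $s$ to $x_{rj}$, and an edge of capacity 1 from $x_{rj}$ to each $a_0[u]$. There are large edges from each $a_k[u]$ and $b_k[u]$ to $z_{rj}$, and an edge of capacity $d$ from $z_{rj}$ to $t$. The edges into the $x$'s, and those into the $z$'s, are ordered lexicographically by $(r,j)$.

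We claim that the phase proceeds in rounds $r=0,\dots,d-1$, and that round $r$ saturates exactly the copies with this $r$. In round $r$ a vertex $a_i$ can receive $2k-i$ units, and a vertex $b_i$ can receive $i$ units. For $i<k$ these are exactly the total capacities of their outgoing edges in their copy. So a path that reaches such a vertex always finds an unsaturated edge of the same copy. The edges of earlier rounds are saturated, so the path takes the first such edge. This proves the claim. Each $x$ and each $z$ passes $d$ units, so the flow through $x_{rj}$ ends at $z_{rj}$.

Fix a copy, and identify its flow, in the order in which it is sent, with the interval $[0,2k]$. The part $[j-1,j]$ ends at $z_{rj}$. Take a permutation $\pi$ of $1,\dots,k$ and numbers $0<\eta_i<1$, and put
$$J_i=[\,2\pi(i)-2+\eta_i,\ 2\pi(i)-1+\eta_i\,],$$
$$\alpha_i=2\pi(i)-2+\eta_i-\#\{i'<i:\pi(i')<\pi(i)\}.$$

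The intervals $J_i$ are disjoint. The complement of $J_1\cup\dots\cup J_{i-1}$ has measure $\alpha_i>0$ before $J_i$, and measure $2k-i-\alpha_i>0$ after it. By induction on $i$, this complement is the flow reaching $a_{i-1}$, and exactly $J_i$ takes the edge from $a_{i-1}$ to $m_i^2$. So the flow reaching $b_k$ is $J_1\cup\dots\cup J_k$.

Therefore the edge from $b_k$ to $z_{r,2\pi(i)}$ carries $\eta_i$, which is $\alpha_i$ minus a constant. As the $\eta_i$ vary, the $\alpha_i$ range over an open box. On this box the output is an affine map whose linear part determines $\pi$. The $d^2$ copies are independent, so Lemma 2.1 applies with $N=(k!)^{d^2}$. □

Here $k=\Theta(V^2/E)$, so the bound is $\Omega(E\log(V^2/E))$. For $E\le V^{2-\varepsilon}$ it matches the time of Sleator and Tarjan.

One might expect a clock to repeat such a phase $\Omega(V)$ times, giving $\Omega(VE\log V)$ on sparse networks. We show that this cannot be done. The reason is that a shortest path contains few arcs that were replenished recently.

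Let $e=(u,v)$ lie on an f.a.p. used in phase $\tau$. Suppose flow has been pushed against $e$, most recently in phase $\sigma$. By Fact 1, $\sigma<\tau$. The *signature* of $e$ is the sequence of nonnegative integers
$$\ell_{\sigma+1}(u)-\ell_\sigma(u),\ \dots,\ \ell_\tau(u)-\ell_{\tau-1}(u).$$

**Lemma 6.1.** *In any run, no two arcs of an f.a.p. used by the run have the same signature.*

*Proof.* Suppose $e$ precedes $e'$ on the path and their signatures are equal. The signatures have the same length, so the arcs have the same $\sigma$. Let $u,u'$ be their tails, and let $Q$ be the subpath from $u$ to $u'$. It contains $e$. Let $\rho$ be the last phase in which flow was pushed against some arc of $Q$. Then $\sigma\le\rho<\tau$.

All arcs of $Q$ are unsaturated now, and their residual capacities have not increased since phase $\rho$. So they were unsaturated at the end of phase $\rho$. By Fact 1, $\ell_\rho$ rises by at most 1 along each of them, and falls by 1 along an arc against which flow was pushed in that phase. Hence
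$$\ell_\rho(u')-\ell_\rho(u)\le|Q|-2,\qquad\text{whereas}\qquad\ell_\tau(u')-\ell_\tau(u)=|Q|.$$
Thus $\ell_\tau(u)-\ell_\rho(u)\ne\ell_\tau(u')-\ell_\rho(u')$. But these are the sums of the last $\tau-\rho$ terms of the two signatures, a contradiction. □

**Theorem 4.** *On any graph with ordered arcs, the Dinic flow is always one of $2^{O(VE)}$ fixed linear functions of the capacities. Hence it has a program of depth $O(VE)$.*

*Proof.* The *history* of the run lists the arcs saturated by each augmentation. From an initial part of the history one can tell which arcs are unsaturated at every moment so far. This determines the next f.a.p., the numbers $\ell_\tau(v)$ so far, and the signatures on that f.a.p. Each amount pushed is the residual capacity of a listed arc. So the history determines the final flow as a linear function of the capacities, and it suffices to encode it in $O(VE)$ bits.

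If flow has never been pushed against a listed arc, we write its name in $O(\log V)$ bits. This happens at most once per arc. Otherwise we write its signature in unary, which identifies it by Lemma 6.1. Including separators, this takes
$$O\bigl((\tau-\sigma)+\ell_\tau(u)-\ell_\sigma(u)\bigr)$$
bits.

After an arc is saturated, flow must be pushed against it in a later phase before it can be saturated again. So the intervals $[\sigma,\tau]$ belonging to one arc are disjoint. Both $\tau$ and $\ell_\tau(u)$ are nondecreasing and at most $V$. Each arc therefore costs $O(V)$ bits in total. □

The Dinic flow is a shortest path flow, so Theorem 1 is optimal in our model when $E=O(V)$.

## 7. Small Integral Capacities

In this section we use the ordinary word RAM. The *orthogonal vectors problem* asks, given two lists of $N$ vectors in $\{0,1\}^D$ with $D=\lceil\log_2^2N\rceil$, whether a vector of the first list is orthogonal to a vector of the second. The *orthogonal vectors hypothesis* says that there is no $\varepsilon>0$ for which it can be solved in time $O(N^{2-\varepsilon})$. It follows from the strong exponential time hypothesis [25].

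We store the first list in the capacities and the second in the clock. A vector $a$ is stored in a *set* of jugs at one star. The set consists of $R_1,\dots,R_D$, with capacities $a_1,\dots,a_D$, and $S,U,W,Z$, with capacities $D,1,D,n$. Figure 2 handles up to $n$ vectors $b$.

```
For each vector b do:
    For each c with b_c = 1 do [FILL(R_c);  POUR(R_c → S)]
    POUR(S → U, W);  POUR(U → Z);  EMPTY(W)
```
*Fig. 2. Counting the vectors that are not orthogonal to a*

For each $b$, the jug $S$ collects the inner product of $a$ and $b$, and $Z$ gains 1 exactly when this product is positive. All pours are legal. So the final content of $Z$ is the number of vectors $b$ not orthogonal to $a$.

**Theorem 5.** *Assume the orthogonal vectors hypothesis. Let $\varepsilon>0$, and let the capacities be integers bounded by a polynomial in $V$.*

*(a) No algorithm finds a shortest path flow in time $O(V^{2-\varepsilon})$ on all such networks with $E=O(V)$.*

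*(b) For fixed $1\le\gamma\le2$, no algorithm finds the Dinic flow, or the Karzanov flow, in time $O(V^{1+\gamma-\varepsilon})$ on all such networks with $E=O(V^\gamma)$.*

*Proof.* (a) Take $n=N$, and give each vector of the first list its own star and its own jugs. The core is then a disjoint union of $n$ copies of a tree. As in Sect. 4, an instruction between two vertices of the tree has one route per copy, so its effect is the same in every run.

No valves are needed. A pour is the instruction from its jug to its first target, followed by the instruction to its second target if there is one. There are $O(D)$ distinct instructions and $O(nD)$ steps, so $V$ and $E$ are $\Theta(nD)$. The network has polynomial integral capacities and can be built in linear time. Every shortest path flow in it reveals the answer. An algorithm as in (a) would thus solve the problem in time $O((ND)^{2-\varepsilon}+ND)$, contradicting the hypothesis.

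(b) We may assume $\varepsilon<1$. Take $n=\lceil N^{1/\gamma}\rceil$ and $d=\lceil n^{\gamma-1}\rceil$. Use the core of Sect. 5 with $d$ stars and $n$ sets of jugs. Order the jugs set by set, with $U$ before $W$. This stores $nd\ge N$ vectors, and we fill unused places with repetitions.

Each POUR of Fig. 2 becomes a batch over the $n$ sets, and Lemma 5.1 applies. Now $V=\Theta(nD)$ and $E=O(ndD)=O(V^\gamma)$. Split the second list into at most $d$ parts of at most $n$ vectors, and solve one network for each part. The total time would be
$$O\bigl(d\,(nD)^{1+\gamma-\varepsilon}\bigr)=N^{2-\varepsilon/\gamma}\,D^{O(1)},$$
again a contradiction. □

## 8. Conclusion

On sparse networks with real capacities, the quadratic cost of the shortest path algorithms is inherent in the flows they produce. In our model no data structure and no choice of blocking flows can remove it. A subquadratic algorithm must sometimes output a flow that no sequence of shortest augmentations can reach.

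Three questions remain open here. First, Theorem 4 counts bits and not time. We do not know whether a shortest path flow can be computed in time $O(VE)$ on sparse networks. Lemma 6.1 may help, since it uses information from earlier phases, in the spirit of the closing remarks of [11]. Second, Theorem 3 concerns the flow that Dinic's search selects, and does not exclude finding some other blocking flow in linear time. Third, our clock relies on a legal flow being restored between phases, so the bounds do not cover push-relabel algorithms.

## Appendix

### Glossary

- *batch* – a list of pours on distinct jugs, carried out in one phase.
- *bypass* – the path between two ports that fills the gates after an instruction.
- *clock* – the part of the network that forces a sequence of instructions.
- *core* – the graph on which the instructions act.
- *gate* – one of the two edges of capacity $K$ that belong to a step.
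- *instruction* – entrances and exits in the core, between which all routes are to be blocked.
- *jug* – a vertex whose incoming edges from the stars store numbers as flows.
- *padding* – the path that fills a valve after its pour.
- *port* – a vertex joining the gates of an instruction to its wires and bypass.
- *program* – a tree of yes/no questions with rational functions at its leaves.
- *route* – a shortest path from the entrances to the exits, ignoring residual capacities.
- *run* – a sequence of augmentations along shortest f.a.p.'s, ending in a maximal flow.
- *signature* – the increases in the distance of an arc's tail since flow was last pushed against the arc.
- *valve* – the edge of capacity $\kappa$ whose saturation ends a pour.
- *wire* – a path of $L$ edges between a port and the core.
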